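# Average-case communication complexity of distributed bilinear saddle point problems: a fourth-power law for Gaussian data similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for distributed variational inequalities under data similarity are analyzed in the worst case. They are tested, however, on a random bilinear game, in which each device holds a Gaussian perturbation of the server's matrix. We determine the communication complexity of this test problem for square matrices as the dimension $d$ tends to infinity. Let $\mu\le L$ be the strong monotonicity constant and the norm of a Gaussian server matrix, let $\delta$ be the size of the perturbations on $n\ge4$ devices, and put $\eta=\delta/(\sqrt nL)\le1$. Worst-case theory guarantees $O(1+\eta L/\mu)$ uploaded vectors per device and per digit of accuracy. We give a method with biased compression and error feedback that needs, per digit, $O(1+\eta^2L/\mu)$ rounds and $O\big(d[1+\eta^4\ln^2(2/\eta)L/\mu]\big)$ bits per device. The number of rounds is optimal when $\eta^2L\ge\mu$, and the number of bits is optimal for accuracies polynomially small in $\mu/L$. The lower bounds allow arbitrary compressors and local steps on all devices, provided the numbers of rounds and of operator evaluations on the devices do not grow with $d$. We obtain such formulas for every limiting spectrum of the server's matrix.

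**Keywords:** variational inequalities, biased compression, data similarity, average-case analysis, lower bounds

## Introduction

### Variational inequalities

An unconstrained variational inequality (VI) asks for a point $z^*$ with $F(z^*)=0$. The saddle point problem $\min_x\max_yf(x,y)$ is the case $z=(x,y)$, $F=(\nabla_xf,-\nabla_yf)$. We consider $\mu$-strongly monotone operators.

### Distributed setting

**Communication.** The operator $F=\frac1n\sum_{m=1}^nF_m$ is shared by $n$ devices, and device 1 is the server. As in [Voronov, Maslennikov, Beznosikov, 2024], only messages sent to the server are charged.

**Three techniques.** Under data similarity the differences $F_m-F_1$ have Lipschitz constants of order $\delta$. Local steps let the server exploit $F_1$ without communication, and compression shortens the messages. Together they reduce the upload to $O\big([1+\frac{\delta}{\sqrt n\mu}]\ln\frac1\epsilon\big)$ vectors per device [Beznosikov, Takáč, Gasnikov, 2024].

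**The test problem.** Voronov et al. add biased compression to this scheme and test it on

$$f_m(x,y)=x^\top M_my+a_m^\top x+b_m^\top y+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2.\tag{1}$$

Here $M_1,a_m,b_m$ are Gaussian, and $M_m$ is $M_1$ plus independent Gaussian noise. A similar test appears in [Beznosikov, Gasnikov, 2022]. Voronov et al. observe that their advantage over other methods widens as the data become more similar. The known guarantees do not predict this: they give compression a gain of at most $\sqrt n$, however small $\delta$ is.

This suggests a question about the test problem itself. *How much communication does it require, and how does the value of compression depend on similarity?*

## Related works

**Worst-case bounds.** Table 1 lists the relevant guarantees. The lower bound in [Beznosikov, Takáč, Gasnikov, 2024] covers random sparsifiers and leaves arbitrary compressors open. Voronov et al. name lower bounds for biased compression as future work.

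**Average-case analysis.** Average-case optimal methods for quadratics and bilinear games were derived in [Pedregosa, Scieur, 2020; Domingo-Enrich, Pedregosa, Scieur, 2020]. These works have no server operator and no communication constraint.

**Message passing.** We borrow Gaussian conditioning and the Onsager correction from approximate message passing (AMP) [Bolthausen, 2014; Bayati, Montanari, 2011]. Our bound on rounds is in the spirit of the optimality of AMP among first-order methods [Celentano, Montanari, Wu, 2020; Montanari, Wu, 2022]. AMP with partial updates is studied in [Rossetti, Nazer, Reeves, 2024]. The closest work on bits is [Zhu, Baron, Beirami, 2016], which optimizes the coding rates of one distributed AMP scheme for linear inverse problems. Our lower bound ranges over algorithms as well as codes.

**Other ingredients.** Equation (3) below is the known self-consistent equation for a fixed matrix plus noise [Dozier, Silverstein, 2007]. Error feedback comes from [Seide et al., 2014]. Our schedule follows the square-root rule for broadcast cycles [Ammar, Wong, 1985]. Our entropy recursion is of the kind used in sequential rate-distortion theory [Tatikonda, Sahai, Mitter, 2004].

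*Table 1. Guarantees on the Gaussian test problem, up to constants and the factor $\ln(1/\epsilon)$. The first three rows also hold in the worst case and count uploaded vectors. The last row is an average as $d\to\infty$ for $\mu\le L$, $\delta\le\sqrt nL$, and counts blocks of $d$ bits.*

| Method | Rounds | Upload per device |
|---|---|---|
| SMMDS [Beznosikov et al., 2021] | $1+\frac\delta\mu$ | $1+\frac\delta\mu$ |
| Three Pillars [Beznosikov, Takáč, Gasnikov, 2024] | $n+\frac{\sqrt n\delta}\mu$ | $1+\frac\delta{\sqrt n\mu}$ |
| Voronov et al., Top $K$ keeping a fraction $p$ | $\frac1p+\frac\delta{p^{3/2}\mu}$ | $1+\frac\delta{\sqrt p\mu}$ |
| **This paper** | $1+\frac{\delta^2}{nL\mu}$ | $1+\frac{\delta^4}{n^2L^3\mu}\ln^2\frac{2\sqrt nL}\delta$ |

## Our contribution

All results concern (1) with square matrices and Gaussian perturbations, in the limit $d\to\infty$.

**Exact rate in rounds.** A two-step method attains exactly the best possible error when the server chooses the evaluation points. Local steps on all devices can reduce the number of rounds at most by the factor $\frac{n-2}{n-1}$ (Theorems 1 and 3).

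**New algorithm.** We combine error feedback with a biased compressor that transmits each singular direction of $M_1$ with its own period (Theorem 2).

**Lower bound in bits.** For $n\ge4$ and small $\epsilon$, no algorithm with a dimension-independent number of rounds and local evaluations uploads fewer bits by more than a constant factor (Theorem 4). For a Gaussian $M_1$ this gives the fourth-power law (Corollary 1).

## Assumptions

For $z\in\mathbb R^{2d}$, the operators of (1) are

$$F_m(z)=(\mu I+A+E_m)z+c_m,\qquad A=\begin{pmatrix}0&M_1\\-M_1^\top&0\end{pmatrix},\qquad E_m=\delta\begin{pmatrix}0&W_m\\-W_m^\top&0\end{pmatrix},\tag{2}$$

where $M_m=M_1+\delta W_m$, $W_1=0$ and $c_m=(a_m,-b_m)$. The parameters $n\ge2$ and $\mu,\delta,L>0$ are fixed as $d\to\infty$.

**Assumption 1 (server).** *The matrix $M_1$ is deterministic and $\|M_1\|\le L+o(1)$. The empirical distribution of its singular values $s_1,\dots,s_d$ converges weakly to a law $\nu$.*

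**Assumption 2 (Gaussian similarity).** *The entries of $W_2,\dots,W_n$ are $\mathcal N(0,1/d)$, the entries of $c_1,\dots,c_n$ are $\mathcal N(0,\delta^2/d)$, and all are independent.*

The scale of the $c_m$ does not affect relative errors. With probability tending to one, the usual similarity assumption holds with constant $3\delta$. Rotating $x$ and $y$ preserves Assumption 2, so we take $M_1=\operatorname{diag}(s_j)$.

**Assumption 3 (algorithms).** *The operator $F_1$ and the shared randomness are public, and the server's computations and broadcasts are free. Device $m\ge2$ initially knows $c_m=F_m(0)$. There are rounds $0,1,\dots,K$, in which each device sends an arbitrary function of what it knows. Before each round $k\ge1$, a device may evaluate $F_m$ at $H$ adaptively chosen points. The server produces the output $\hat z$. The numbers $K$ and $H$ are arbitrary but independent of $d$.*

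This covers the methods of Table 1 with a fixed compression ratio. An algorithm is *server-driven* if the server determines all evaluation points from past messages. It *reaches accuracy $\epsilon$* if

$$\limsup_{d\to\infty}\ \mathbb E\|\hat z-z^*\|^2/\mathbb E\|z^*\|^2\le\epsilon.$$

When we count bits, messages are words of prefix-free binary codes.

**Two parameters.** Put $N=n-1$ and $\sigma^2=N\delta^2/n^2$. Let $\lambda>\mu$ solve

$$1-\frac\mu\lambda=\sigma^2\int\frac{d\nu(s)}{\lambda^2+s^2}.\tag{3}$$

The left side increases in $\lambda$ and the right side decreases, so the root is unique. Write $g(s)=(\lambda^2+s^2)^{-1/2}$, $g_j=g(s_j)$, and $\langle\cdot\rangle$ for the mean under $\nu$. The complexity is governed by

$$\kappa=\frac{\lambda-\mu}\mu,\qquad\phi=\frac{\langle g\rangle^2}{\langle g^2\rangle}\in(0,1].$$

We also use

$$q=\sigma^2\langle g^2\rangle=\frac\kappa{1+\kappa},\qquad Z=\frac{2n\kappa}N,\qquad G=(\lambda I+A)^{-1}.$$

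Lemma 1 will show that $\|z^*\|^2\to Z$. By (3), $\lambda(\lambda-\mu)\le\sigma^2$. Hence $\kappa\le\sigma/\mu\le\delta/(\sqrt n\mu)$ for every $\nu$.

## Algorithms

### Description of the algorithms

**Without compression.** Set $\gamma=1/(\lambda-\mu)$ and $z^{-2}=z^{-1}=0$. In round $k$ the server collects $F(z^{k-1})$ and finds $z^k$ from the local problem

$$z^k+\gamma F_1(z^k)=z^{k-2}-\gamma(F-F_1)(z^{k-1}).\tag{4}$$

The step starts from $z^{k-2}$, which supplies the Onsager correction. Its length can be far greater than the usual $1/\delta$.

**The compressor.** An error in the coordinates $(x_j,y_j)$ of a message is multiplied by $g_j$ in the iterate. Pairs with small $g_j$ can therefore be sent rarely. Put

$$\Lambda=\lceil10(1+\kappa)\rceil,\qquad\tau_j=\min\Big\{\Big\lceil\frac{\langle g^2\rangle}{\langle g\rangle g_j}\Big\rceil,\Lambda\Big\},\qquad b_{j,k}=\frac{\tau_j}\Lambda\frac Zq\,\mathrm e^{-k/\Lambda},\qquad\Delta_{j,k}=\delta\sqrt{\frac{2b_{j,k}}d}.$$

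If $\tau_j$ divides $k$, the compressor $C_k$ rounds $x_j$ and $y_j$ to adjacent multiples of $\Delta_{j,k}$, independently and without bias. It sets all other coordinates to zero and does not rescale, so $C_k$ is biased.

> **Algorithm 1. Periodic biased compression with error feedback**
>
> Initialize $e_m=c_m$ for $m\ge2$, $z^{-1}=-Gc_1/n$, and an empty orthonormal system $\mathcal U$. For $k=0,1,\dots$:
>
> 1. Device $m$ sends $\psi_m=C_k(e_m)$ and sets $e_m\leftarrow e_m-\psi_m$.
> 2. The server sets $z^k=z^{k-1}-\frac1nG\sum_{m\ge2}\psi_m$.
> 3. The server extends $\mathcal U$ by one vector in the $x$-block and one in the $y$-block, so that $z^k\in\operatorname{span}\mathcal U$. It broadcasts both.
> 4. For the two new vectors $u$, device $m$ sends $\langle u,Ge_m\rangle$, clipped to $[-d,d]$ and rounded to a multiple of $1/d$.
> 5. Using these numbers, the server computes and broadcasts $w^k=\sum_{\text{new }u}\big\langle u,\,z^k-\frac1nG\sum_{m\ge2}e_m\big\rangle u$.
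> 6. Device $m$ sets $e_m\leftarrow e_m+QE_mw^k$, where $Q$ projects onto $\mathcal U^\perp$.

Line 6 needs one evaluation, since $E_mw=F_m(w)-F_m(0)-F_1(w)+F_1(0)$. The devices store $\mathcal U$ and receive the singular value decomposition of $M_1$ once.

### Convergence analysis

**Theorem 1.** *Under Assumptions 1 and 2, the iterates of (4) satisfy, for every fixed $K$,*

$$\lim_{d\to\infty}\mathbb E\|z^K-z^*\|^2=q^{K+1}Z.$$

**Theorem 2.** *Under Assumptions 1 and 2, let $0<\epsilon\le1/2$. Algorithm 1 reaches accuracy $\epsilon$ in $O\big((1+\kappa)\ln\frac1\epsilon\big)$ rounds. For all large $d$, each device sends on average*

$$O\Big(d\,(1+\phi\kappa)\ln\frac1\epsilon\Big)$$

*bits. The constants are absolute.*

### Lower bounds

**Theorem 3.** *Under Assumptions 1–3, every server-driven algorithm satisfies*

$$\liminf_{d\to\infty}\mathbb E\|\hat z-z^*\|^2\ge q^{K+1}Z.$$

*For $n\ge3$, every algorithm satisfies the same bound with exponent $\frac{n-1}{n-2}(K+1)$.*

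**Theorem 4.** *Under Assumptions 1–3, let $n\ge4$ and $\epsilon_0=\frac{\lambda\mu}{2(\lambda^2+L^2)}$. Suppose an algorithm reaches accuracy $\epsilon\in(0,1)$, and let $B$ be the total number of bits sent by the devices. Then*

$$\liminf_{d\to\infty}\frac{\mathbb EB\cdot\ln2}{(n-1)d}\ \ge\ \frac12\Big(\frac{n-3}{n-1}\Big)^2\phi\kappa\ln\frac1\epsilon+\ln\frac{\epsilon_0}\epsilon.$$

*In particular, the bit count of Theorem 2 is optimal up to an absolute constant for $\epsilon\le\epsilon_0^2$.*

### The Gaussian test problem

**Corollary 1.** *Let $M_1$ have independent $\mathcal N(0,L^2/(4d))$ entries. Suppose $n\ge4$, $\mu\le L$ and $\eta=\delta/(\sqrt nL)\le1$. For almost every sequence of matrices $M_1$, under Assumptions 2 and 3:*

- *If $\eta^2L\ge\mu$ and $\epsilon\le1/2$, the optimal number of rounds is $\Theta\big(\eta^2\frac L\mu\ln\frac1\epsilon\big)$.*
- *If $\epsilon\le(\mu/L)^4/100$, the optimal expected number of bits per device, as $d\to\infty$, is*

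$$\Theta\Big(d\Big[1+\eta^4\ln^2\Big(\frac2\eta\Big)\frac L\mu\Big]\ln\frac1\epsilon\Big).$$

*Algorithm 1 attains both orders simultaneously.*

**Discussion.** The parameter $\kappa$ replaces the condition number $\delta/\mu$, and $\phi$ is the useful compression ratio. Informally, only the singular directions with $s_j\lesssim\lambda$ react strongly to the noise. For a Gaussian $M_1$ with $\kappa\ge1$, they form a fraction of order $\eta^2$. This shortens the run, and it also shortens each message.

Compression thus saves a factor of order $\min\{\kappa,1/\phi\}$ when $\kappa\ge1$, with $1/\phi\asymp\eta^{-2}/\ln^2(2/\eta)$. While $\phi\kappa\ge1$, the saving grows with similarity even for fixed $n$. For example, $L/\mu=10^6$ and $\sigma=L/100$ give $\sigma/\mu=10^4$, whereas $\kappa\approx200$ and $\phi\kappa\approx2.6$.

The server's spectrum matters. If $M_1=0$, then $\phi=1$ and $1+\kappa\asymp1+\delta/(\sqrt n\mu)$, and the worst-case order returns.

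## Conclusion

In high dimension the Gaussian test problem is much easier than its similarity constant suggests. Its complexity is quadratic in $\delta$ for rounds and, up to the logarithm, quartic for bits. The results are asymptotic in $d$ and make no claim about the small dimensions of the published experiments. Bounds for finite $d$ and for non-Gaussian perturbations remain to be found.

## Supplementary material

### A. The conditional mean of the solution

**Conventions.** A random scalar, vector or matrix is $O(1)$ if its norm is bounded in every $L^p$ as $d\to\infty$. It is $o(1)$ if its norm tends to zero in every $L^p$. Conditional expectations preserve both classes, and an $O(1)$ quantity that tends to zero in probability is $o(1)$. We have $\|E_m\|=O(1)$ and $c_m=O(1)$.

We use Gaussian integration by parts and the Poincaré inequality $\operatorname{Var}f\le\frac1d\mathbb E\|\nabla f\|^2$ for independent $\mathcal N(0,1/d)$ variables. Put

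$$E=\frac1n\sum_mE_m,\qquad c=\frac1n\sum_mc_m,\qquad R=(\mu I+A+E)^{-1},\qquad p_j=\frac{\sigma^2g_j^2}d.$$

Then $z^*=-Rc$, $\|R\|\le1/\mu$ and $\sum_jp_j=q+o(1)$. The matrix $G^\top G$ is diagonal, with entry $g_j^2$ at both $x_j$ and $y_j$.

**Exposing the matrices.** Arrange the evaluations in a bounded number of steps. At each step, a prescribed set of devices makes one evaluation each. Device $m\ge2$ keeps an orthonormal system $\mathcal U_{m,t}$, initially empty. When active, it adds one vector in the $x$-block and one in the $y$-block so that the span contains its evaluation point. We tell it $E_mu$ for both new vectors, which can only help it.

Let $P_{m,t}$ project onto the span, and put $Q_{m,t}=I-P_{m,t}$. Let $\mathcal F_t$ contain all $c_m$, all random coins of the algorithm, and everything revealed in the first $t$ steps.

New vectors are determined by the past, and orthogonal components of a Gaussian matrix are independent. By induction, given $\mathcal F_t$, the matrices $Q_{m,t}E_mQ_{m,t}$ are independent and distributed as if $E_m$ were drawn afresh.

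If $u$ is added at step $t$, then $Q_{m,t}E_mu$ is, given $\mathcal F_{t-1}$, an isotropic Gaussian vector on a subspace of bounded codimension in the block opposite to $u$. Fill in the missing directions with independent private noise, and include the result in $\mathcal F_t$. This gives

$$\xi_{m,u}=Q_{m,t}E_mu+o(1),$$

with independent $\mathcal N(0,\delta^2/d)$ entries in that block. The vectors $\xi_{m,u}$ of step $t$ are independent of each other and of $\mathcal F_{t-1}$. The entry of $E_m$ between the two new vectors is $\mathcal N(0,\delta^2/d)$, hence $o(1)$. Telescoping $Q_{m,t}E_mQ_{m,t}$ and using skew-symmetry gives

$$E_m=\sum_{u\in\mathcal U_{m,t}}\big(\xi_{m,u}u^\top-u\,\xi_{m,u}^\top\big)+Q_{m,t}E_mQ_{m,t}+o(1).\tag{5}$$

Write $\bar z_t=\mathbb E[z^*\mid\mathcal F_t]$ and $\beta=\frac nN(\lambda-\mu)$.

**Lemma 1.** *We have $\|z^*\|^2=Z+o(1)$. Moreover, for $Q=Q_{m,t}$,*

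$$\mathbb E[QE_mQz^*\mid\mathcal F_t]=\beta Q\bar z_t+o(1).$$

*Proof.* Put $\bar M=\frac1n\sum_mM_m$. The diagonal blocks of $R$ are $\mu(\mu^2I+\bar M\bar M^\top)^{-1}$ and $\mu(\mu^2I+\bar M^\top\bar M)^{-1}$. They have the same trace, which we write as $dr$ with $0<r\le1/\mu$. The Poincaré inequality gives $r=\mathbb Er+o(1)$.

Split $Q=Q^x+Q^y$ by blocks, and choose orthonormal bases $\mathbf x_a$ and $\mathbf y_b$ of the two ranges. Put $J_{ab}=\mathbf x_a\mathbf y_b^\top-\mathbf y_b\mathbf x_a^\top$. Then $QE_mQ=\delta\sum w_{ab}J_{ab}$, where the $w_{ab}$ are conditionally independent $\mathcal N(0,1/d)$. We have $\partial R/\partial w_{ab}=-\frac\delta nRJ_{ab}R$ and

$$-\sum_{a,b}J_{ab}RJ_{ab}=\operatorname{tr}(Q^yR)Q^x+\operatorname{tr}(Q^xR)Q^y-Q^xR^\top Q^y-Q^yR^\top Q^x=dr\,Q+O(1).$$

Integration by parts therefore yields

$$\mathbb E[QE_mQR\mid\mathcal F_t]=\frac{\delta^2}n(\mathbb Er)\,Q\,\mathbb E[R\mid\mathcal F_t]+o(1).\tag{6}$$

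Take $t=0$ and use $(\mu I+A+E)R=I$. With $\lambda_d=\mu+\sigma^2\mathbb Er$, we obtain $\mathbb ER=(\lambda_dI+A)^{-1}+o(1)$. Taking normalized traces shows that every limit point of the bounded sequence $\lambda_d$ solves (3). Hence $\mathbb Er\to(\lambda-\mu)/\sigma^2$. Multiplying (6) by $-c$ proves the second claim.

Finally, $R^\top R=(R+R^\top)/(2\mu)$, and $c\sim\mathcal N(0,\frac{\delta^2}{nd}I)$ is independent of $R$. Thus $\|Rc\|^2=\frac{2\delta^2r}{n\mu}+o(1)=Z+o(1)$. ∎

Define

$$\alpha_u=\langle u,z^*\rangle,\qquad h_{m,t}=c_m+\sum_{u\in\mathcal U_{m,t}}\alpha_u\xi_{m,u},\qquad\tilde z_t=-\frac1nG\sum_{m=1}^nh_{m,t},$$

where $h_{1,t}=c_1$. The next lemma drives all four theorems.

**Lemma 2.** *For $u\in\mathcal U_{m,t}$,*

$$\langle\xi_{m,u},z^*\rangle=-\beta\alpha_u+o(1).\tag{7}$$

*Moreover, $\bar z_t=\tilde z_t+o(1)$, and every $\mathcal F_t$-measurable vector $v=O(1)$ satisfies*

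$$\langle v,z^*-\tilde z_t\rangle=o(1),\tag{8}$$

$$\|v-z^*\|^2=\|v-\tilde z_t\|^2+\frac qN\sum_{m\ge2}\|Q_{m,t}z^*\|^2+o(1).\tag{9}$$

*Proof.* The gradient of $\langle v,Rc\rangle$ in the unexposed matrix entries has norm at most a constant times $\|v\|\|c\|$. The conditional Poincaré inequality gives

$$\langle v,z^*-\bar z_t\rangle=o(1).\tag{10}$$

Let $u$ be added at step $t'$, and put $Q=Q_{m,t'-1}$. Then $\langle\xi_{m,u},z^*\rangle=-\langle u,QE_mQz^*\rangle+o(1)$. The last inner product also has an $O(1)$ gradient, so it is within $o(1)$ of its mean given $\mathcal F_{t'-1}$. Lemma 1 and (10) now give (7).

Apply (5) to $z^*$, use (7), and take the conditional expectation. By Lemma 1 and (10),

$$\mathbb E[E_mz^*\mid\mathcal F_t]=\sum_u\alpha_u\xi_{m,u}+\beta P_{m,t}\bar z_t+\beta Q_{m,t}\bar z_t+o(1).$$

Insert this into $(\mu I+A+E)z^*=-c$. Since $N\beta/n=\lambda-\mu$, we get $\bar z_t=\tilde z_t+o(1)$, and (8) follows.

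The vectors $c_m$ and $\xi_{m,u}$ form a bounded family of independent Gaussian vectors. By the law of large numbers, their images under $G$ are orthogonal up to $o(1)$. The squared norms of these images tend to $2\delta^2\langle g^2\rangle$ and $\delta^2\langle g^2\rangle$, respectively. Hence

$$\|\tilde z_t\|^2=\frac qN\Big(2n+\sum_{m\ge2}\|P_{m,t}z^*\|^2\Big)+o(1).$$

Here $2nq/N=(1-q)Z$. By (10) with $v=\bar z_t$,

$$\|z^*-\bar z_t\|^2=Z-\|\tilde z_t\|^2+o(1)=\frac qN\sum_{m\ge2}\|Q_{m,t}z^*\|^2+o(1).$$

Expanding $\|v-z^*\|^2$ around $\bar z_t$ and using (10) once more proves (9). ∎

### B. Proofs of Theorems 1 and 3

**Theorem 1.** All devices use the same system $\mathcal U_k$, and step $k+1$ evaluates at $z^k$. Equation (4) reads

$$z^{k+1}=G\big((\lambda-\mu)z^{k-1}-Ez^k-c\big).$$

We prove $z^k=\tilde z_k+o(1)$ by induction, starting from $z^0=-Gc=\tilde z_0$. Suppose it holds up to $k$. By (8),

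$$P_{k+1}z^*=z^k+o(1),\qquad P_kz^*=z^{k-1}+o(1).$$

For $u\in\mathcal U_k$, relations (7) and (8) give $\langle\xi_{m,u},z^k\rangle=-\beta\alpha_u+o(1)$. For the two vectors added at step $k+1$, this inner product is $o(1)$ by independence. Thus (5) gives

$$E_mz^k=\sum_{u\in\mathcal U_{k+1}}\alpha_u\xi_{m,u}+\beta z^{k-1}+o(1).$$

The terms with $z^{k-1}$ cancel in the recursion, so $z^{k+1}=\tilde z_{k+1}+o(1)$. By (9), $\|z^0-z^*\|^2=qZ+o(1)$, and

$$\|z^{k+1}-z^*\|^2=q\|Q_{k+1}z^*\|^2+o(1)=q\|z^k-z^*\|^2+o(1).\qquad∎$$

**Theorem 3.** Projecting the output onto the ball of radius $2\sqrt Z$ increases its distance to $z^*$ by at most $o(1)$. We therefore assume that it is bounded, here and in Section D.

If $P$ is an $\mathcal F_t$-measurable orthogonal projector of bounded rank, then $Pz^*=P\bar z_t+o(1)$ by (10). Applying (9) to $v=P\bar z_t$ gives

$$\|(I-P)z^*\|^2\ge\frac qN\sum_{m\ge2}\|Q_{m,t}z^*\|^2-o(1).\tag{11}$$

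Let $D_{m,k}$ be the value of $\mathbb E\|Q_mz^*\|^2$ at round $k$, and let $\bar D_k$ be its average over $m\ge2$. Then $\bar D_0=Z+o(1)$. By (9), the final error is at least $q\bar D_K-o(1)$.

In a server-driven algorithm, the subspaces at round $k$ are determined by the information available at round $k-1$. Hence (11) gives $\bar D_k\ge q\bar D_{k-1}-o(1)$.

In general, the local work of different devices between two rounds can be arranged in any order. Let device $m$ go first, and apply (11) when it finishes:

$$D_{m,k}\ge\frac qN\Big(D_{m,k}+\sum_{l\ne m}D_{l,k-1}\Big)-o(1).$$

Averaging over $m$ gives $\bar D_k\ge q'\bar D_{k-1}-o(1)$ with $q'=\frac{(N-1)q}{N-q}$. By Bernoulli's inequality,

$$\frac1{q'}=1+\frac N{(N-1)\kappa}\le\Big(1+\frac1\kappa\Big)^{N/(N-1)}=q^{-N/(N-1)}.\qquad∎$$

### C. Proof of Theorem 2

Step $k+1$ is the evaluation in line 6 of iteration $k$. All vectors in the algorithm are $O(1)$. Error feedback gives, after line 2,

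$$z^k-\frac1nG\sum_{m\ge2}e_m=-G\Big(c+\sum_{l<k}Q_{l+1}Ew^l\Big).$$

By induction and (8), this vector equals $\tilde z_k+o(1)$, and $w^k=\sum_{\text{new }u}\alpha_uu+o(1)$. With $D_k=\mathbb E\|Q_kz^*\|^2$, it follows that

$$\mathbb E\|w^k\|^2=D_k-D_{k+1}+o(1).$$

**Error.** Let $\ell=\ell_j(k)$ be the last multiple of $\tau_j$ not exceeding $k$. The pair $e_m^{(j)}$ consists of the rounding error made at time $\ell$ and the subsequent increments from line 6. These terms are conditionally centered and are uncorrelated across times and devices.

The rounding error has second moment at most $\Delta_{j,\ell}^2/2$. The increment at time $l$ has second moment at most $\frac{\delta^2}d\mathbb E\|w^l\|^2$. Therefore, uniformly in $j$,

$$\mathbb E\|e_m^{(j)}\|^2\le\frac{\delta^2}d\big(b_{j,\ell}+D_\ell-D_k+o(1)\big).\tag{12}$$

Since $z^k\in\operatorname{span}\mathcal U_{k+1}$, relations (9) and (12) give

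$$D_{k+1}\le\mathbb E\|z^k-z^*\|^2\le qD_k+\sum_jp_j(b_{j,\ell}+D_\ell-D_k)+o(1)=\sum_jp_j(D_\ell+b_{j,\ell})+o(1).$$

Suppose that $D_l\le Z\mathrm e^{-l/\Lambda}+o(1)$ for $l\le k$, which is true for $k=0$. Put $t_j=\tau_j/\Lambda\le1$. We have

$$k+1-\ell\le\tau_j,\qquad\mathrm e^{t_j}(1+t_j/q)\le1+5t_j/q,\qquad\sum_jp_j\tau_j\le2q+o(1).$$

The last bound follows from $\tau_j\le1+\langle g^2\rangle/(\langle g\rangle g_j)$. Hence

$$\mathbb E\|z^k-z^*\|^2\le Z\mathrm e^{-(k+1)/\Lambda}\Big(q+\frac{10}\Lambda\Big)+o(1)\le Z\mathrm e^{-(k+1)/\Lambda}+o(1).$$

This closes the induction. So $T=\lceil\Lambda\ln(1/\epsilon)\rceil$ iterations suffice, and each takes two rounds.

**Bits.** Encode each rounded coordinate as a signed integer in unary. The integer $i$ costs at most $i^2+2$ bits. A transmission of pair $j$ thus costs on average at most $5+\mathbb E\|e_m^{(j)}\|^2/\Delta_{j,k}^2$, where $e_m$ is taken before rounding.

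At $k=0$ the ratio is $1/b_{j,0}\le1/t_j$, because $Z/q\ge2$. At $k=i\tau_j$ with $i\ge1$, the computation behind (12) bounds the ratio by

$$\frac{\mathrm e}2+\frac{(D_{(i-1)\tau_j}-D_{i\tau_j})\,\mathrm e^{it_j}}{2t_jZ}+o(1).$$

Summation by parts and the bound on $D_k$ give

$$\sum_{i=1}^I(D_{(i-1)\tau_j}-D_{i\tau_j})\,\mathrm e^{it_j}\le Z(\mathrm e+2t_jI)+o(1),\qquad I\le T/\tau_j.$$

So pair $j$ costs $O((\Lambda+T)/\tau_j)$ bits in total. Finally,

$$\frac1d\sum_j\frac1{\tau_j}\le\phi+\frac1\Lambda+o(1),$$

and line 4 costs $O(T\ln d)=o(d)$ bits. Summing proves the theorem. ∎

### D. Proof of Theorem 4

We may assume that $\mathbb EB<\infty$ and that all messages are public. Let every device be active at each of the steps $1,\dots,T$, adding unused evaluations where needed. Let the last step be an extra evaluation at $\hat z$.

**Step 1: making the coefficients public.** Before each step, we add $o(d)$ bits that publish an estimate $\hat\alpha_u=\alpha_u+o(1)$ for every new vector $u$. The original algorithm ignores these bits.

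Inductively, redefine $h_{m,t}$ with $\hat\alpha_u$ in place of $\alpha_u$. Then device $m$ knows $h_{m,t}$, and $\tilde z_t$ changes by $o(1)$. For a vector $u$ of step $t+1$, relation (8) gives

$$\alpha_u=-\frac1n\sum_m\langle G^\top u,h_{m,t}\rangle+o(1).$$

Take $\lceil\sqrt d\rceil$ public standard Gaussian vectors not used before. The owners of $G^\top u$ and $h_{m,t}$ publish their inner products with these vectors, clipped and rounded as in line 4. Averaging the products estimates each $\langle G^\top u,h_{m,t}\rangle$, with conditional variance of order $d^{-1/2}$ before rounding. Clip the resulting $\hat\alpha_u$ to $[-\sqrt Z,\sqrt Z]$. The cost is $O(\sqrt d\ln d)$ bits.

Let $\Pi_{-1}$ be the initial public information. Let $\Pi_t\subset\mathcal F_t$ be the public information just before step $t+1$, including the estimates for that step. Let $\Pi_T$ be the final public information.

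Each message is a function of its sender's private data and the public past. A transcript therefore restricts the private data to a product set. Consequently, *the private data of different devices are independent given $\Pi_t$.*

**Step 2: a common clock.** For a block $i\in\{x,y\}$, let $\theta^i_{m,t}$ be the sum of $\hat\alpha_u^2$ over the vectors $u\in\mathcal U_{m,t}$ in that block. Put

$$\theta_t^i=\max_m\theta^i_{m,t},\qquad a_t^i=\theta^i_{t+1}-\theta^i_t\ge0,\qquad\mathcal D_t=Z-\theta^x_t-\theta^y_t.$$

Then $\mathcal D_0=Z$, $\mathcal D_t\ge-o(1)$ and $a_t^x+a_t^y=\mathcal D_t-\mathcal D_{t+1}$. Both $a_t^i$ and $\mathcal D_{t+1}$ are determined by $\Pi_t$.

There are $2Nd$ *cells* $\iota=(m,i,j)$ with $m\ge2$. Write $[\cdot]_\iota$ for coordinate $j$ in the block opposite to $i$. Take auxiliary standard normal variables $\zeta_\iota$, independent of everything else, and define

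$$Y_{\iota,t}=\frac{\sqrt d}\delta[h_{m,t}]_\iota+(\theta^i_t-\theta^i_{m,t})^{1/2}\zeta_\iota,\qquad V_{\iota,t}=\operatorname{Var}(Y_{\iota,t}\mid\Pi_t).$$

Given $\Pi_t$, the law of $Y_{\iota,t+1}$ is that of $Y_{\iota,t}$ convolved with $\mathcal N(0,a_t^i)$. Indeed, the new $\xi_{m,u}$ is independent of $\mathcal F_t$, and its coefficient is known from $\Pi_t$.

**Step 3: progress requires small variances.** Let $S$ be a set of devices determined by $\Pi_t$. Let $v=O(1)$ be $\mathcal F_t$-measurable and determined by $\Pi_t$ together with the private data of $S$. We claim that

$$\mathbb E[\|v-z^*\|^2\mid\Pi_t]\ge q\mathcal D_t+\frac1N\sum_{\iota:\,m\notin S}p_jV_{\iota,t}-o(1).\tag{13}$$

Apply (9). Given $\Pi_t$ and the data of $S$, the vector $v$ is fixed, while the other $h_{m,t}$ remain independent. Thus the first term of (9) contributes at least

$$\frac1N\sum_{\iota:\,m\notin S}p_j\operatorname{Var}\Big(\frac{\sqrt d}\delta[h_{m,t}]_\iota\,\Big|\,\Pi_t\Big).$$

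The second term equals $q\mathcal D_t+\frac qN\sum_{m,i}(\theta^i_t-\theta^i_{m,t})+o(1)$. Its sum accounts for the variance added by the $\zeta_\iota$. This proves (13).

For $t<T$, choose a set $S_t$ of exactly two devices that contains a maximizer of $\theta^x_{m,t+1}$ and a maximizer of $\theta^y_{m,t+1}$. Let $v=\sum\hat\alpha_uu$, summed over the $x$-vectors of the first maximizer and the $y$-vectors of the second, up to step $t+1$. Then $\|v-z^*\|^2=\mathcal D_{t+1}+o(1)$. Apply (13) and add the terms $p_ja_t^i$, whose normalized sum is at most $q(\mathcal D_t-\mathcal D_{t+1})+o(1)$. We obtain

$$\frac1N\sum_{\iota:\,m\notin S_t}p_j(V_{\iota,t}+a_t^i)\le(1-q)(\mathcal D_{t+1}+\rho),\tag{14}$$

where $\rho=o(1)$ is a positive random variable that can be chosen the same for all $t$.

**Step 4: small variances require bits.** Write $\mathsf h$ for differential entropy and $\mathsf I$ for mutual information, in nats. Let $X_\iota$ consist of $[c_m]_\iota$, all the $[\xi_{m,u}]_\iota$ with $u$ in block $i$, and $\zeta_\iota$. These tuples are independent of each other and of $\Pi_{-1}$. Superadditivity of information for independent inputs and Kraft's inequality give

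$$\sum_\iota\mathsf I(X_\iota;\Pi_T\mid\Pi_{-1})\le\mathbb EB\cdot\ln2+o(d).$$

Since $Y_{\iota,t}$ is a function of $X_\iota$ and $\Pi_{t-1}$,

$$\mathsf h(Y_{\iota,t}\mid\Pi_{t-1})-\mathsf h(Y_{\iota,t}\mid\Pi_t)\le\mathsf I(X_\iota;\Pi_t\mid\Pi_{t-1}).\tag{15}$$

The entropy power inequality states that $\mathrm e^{2\mathsf h(Y+Y')}\ge\mathrm e^{2\mathsf h(Y)}+\mathrm e^{2\mathsf h(Y')}$ for independent real random variables [Cover, Thomas, 2006]. Also $\mathrm e^{2\mathsf h(Y)}\le2\pi\mathrm e\operatorname{Var}Y$. Applying both facts at each value of $\Pi_t$ gives

$$\mathsf h(Y_{\iota,t+1}\mid\Pi_t)-\mathsf h(Y_{\iota,t}\mid\Pi_t)\ge\frac12\mathbb E\ln\Big(1+\frac{a_t^i}{V_{\iota,t}}\Big)\ge\frac12\mathbb E\frac{a_t^i}{V_{\iota,t}+a_t^i}.\tag{16}$$

The variable $Y_{\iota,0}$ is standard normal, and all these entropies are finite by induction. Telescope (15) and (16) over time, and sum over cells:

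$$\mathbb EB\cdot\ln2+o(d)\ge-\frac12\sum_\iota\ln\mathbb EV_{\iota,T}+\frac12\mathbb E\sum_{t<T}\sum_\iota\frac{a_t^i}{V_{\iota,t}+a_t^i}.\tag{17}$$

**Step 5: the two sums.** Apply (13) at $t=T$ with $S=\varnothing$ and $v=\hat z$. It gives $\frac1N\sum_\iota p_j\mathbb EV_{\iota,T}\le\epsilon Z+o(1)$. We also have

$$g_j^2\ge\frac{1-o(1)}{\lambda^2+L^2},\qquad\frac Z{2\sigma^2}=\frac nN\frac{\langle g^2\rangle}{1-q}\le\frac2{\lambda\mu}.$$

Thus the average of $\mathbb EV_{\iota,T}$ over cells is at most $\epsilon/\epsilon_0+o(1)$. By concavity of the logarithm, the first term on the right of (17) is at least $Nd\ln(\epsilon_0/\epsilon)-o(d)$.

For the second term, fix $t$ and $i$. Note that $(\sum_j\sqrt{p_j})^2=dq\phi\,(1+o(1))$. The Cauchy–Schwarz inequality and (14) give

$$\sum_{m\notin S_t}\sum_j\frac1{V_{\iota,t}+a_t^i}\ge\frac{(N-2)^2\big(\sum_j\sqrt{p_j}\big)^2}{N(1-q)(\mathcal D_{t+1}+\rho)}=\frac{(N-2)^2}N\cdot\frac{d\phi\kappa\,(1+o(1))}{\mathcal D_{t+1}+\rho}.$$

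The factor $1+o(1)$ here is deterministic. Multiply by $a_t^i$ and sum over $i$ and $t$. Since $s-1\ge\ln s$,

$$\sum_{t<T}\frac{\mathcal D_t-\mathcal D_{t+1}}{\mathcal D_{t+1}+\rho}\ge\ln\frac Z{\mathcal D_T+\rho}.$$

The last step evaluates at $\hat z$, so $\mathbb E\mathcal D_T\le\epsilon Z+o(1)$. By Jensen's inequality, the expectation of the last logarithm is at least $\ln(1/\epsilon)-o(1)$. Substituting both estimates into (17) and dividing by $Nd$ proves the stated bound.

For $n\ge4$, the coefficient of $\phi\kappa\ln(1/\epsilon)$ is at least $1/18$. For $\epsilon\le\epsilon_0^2$, we have $\ln(\epsilon_0/\epsilon)\ge\frac12\ln(1/\epsilon)$. This gives the last assertion. ∎

### E. Proof of Corollary 1

Almost surely $\|M_1\|\to L$, and $\nu$ is the quarter-circle law with density $\frac4{\pi L^2}\sqrt{L^2-s^2}$ on $[0,L]$ [Bai, Silverstein, 2010]. This density is $O(1/L)$, and it is of order $1/L$ on $[0,L/2]$.

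We have $\sigma\asymp\eta L$ and $\mu\le\lambda\le\mu+\sigma\le2L$. Direct integration gives

$$\langle g^2\rangle\asymp\frac1{\lambda L},\qquad\langle g\rangle\asymp\frac1L\ln\Big(2+\frac L\lambda\Big).$$

By (3), $\lambda-\mu=\lambda\sigma^2\langle g^2\rangle\asymp\eta^2L$. Therefore

$$\kappa\asymp\eta^2\frac L\mu,\qquad\phi\asymp\frac\lambda L\ln^2\Big(2+\frac L\lambda\Big).$$

If $\kappa\ge1$, then $\lambda\asymp\eta^2L$ and $\phi\asymp\eta^2\ln^2(2/\eta)$. If $\kappa<1$, then both $\phi\kappa$ and $\eta^4\ln^2(2/\eta)L/\mu$ are $O(1)$. In either case,

$$1+\phi\kappa\asymp1+\eta^4\ln^2\Big(\frac2\eta\Big)\frac L\mu.$$

Finally, $\ln(1/q)\le1/\kappa$ and $\epsilon_0\ge\mu^2/(10L^2)$. Theorems 2–4 complete the proof. ∎
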